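# Theory Discovery and the Least Model of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly (1988) gave twelve theorems that classify first-order hypothesis languages by whether their true theories can be found in the limit from complete and correct data. This paper derives all twelve from three elementary lemmas. Vocabularies are finite, and languages are computably listed wherever the investigator must be computable. One method gives five of the six positive results, and one adversary gives all six negative ones. Two short supplements answer Kelly's open questions, the first negatively and the second affirmatively.

## 1. Introduction

The difficulty of discovering a true theory depends on what the theory is allowed to say. Kelly (1988) charted this dependence in twelve propositions, referring to Kelly and Glymour (1989) for details. His arguments use six discovery methods, three diagonal constructions and two reductions. Two observations make most of these unnecessary.

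The first is that an investigator should choose a *model* and report what is true in it. Sentences chosen separately may jointly entail a falsehood, and Kelly prevents this in different ways for different languages. Sentences drawn from one model never entail anything false in that model. It therefore suffices to choose models that approach the truth, and one rule does so in five of the six positive cases. The sixth case takes a few lines.

The second is that all six negative results come from one confusion, between the natural numbers and their finite initial segments. The adversary who exploits it needs only a counter.

The setting descends from Gold (1967) and Osherson and Weinstein (1986), and was studied further by Kelly (1989), Kelly and Glymour (1990) and Lauth (1993). General characterizations of solvability appear in Osherson, Stob and Weinstein (1991) and Kelly (1996). To obtain the classification from such a characterization, one must first prove it and then check its condition for each language. The present proof needs no characterization, normal form or compactness argument. What is offered as new is this economy, and the sources of the ingredients are noted where they are used.[1]

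Sections 2 and 3 describe the problem. Section 4 states the classification, proves it, and then treats the open questions.

> [1] My detailed comparison is with Kelly (1988). I have not checked the full texts of the later works, and I claim no priority for the individual lemmas or for the two answers.

## 2. Two Kinds of Convergence

An investigator reads particular facts about a world and conjectures a theory after each one. We might demand a time after which every conjecture answers all questions correctly. This is *EA* convergence. Or we might allow each question its own deadline, and demand only that it be answered correctly from then on. This is *AE* convergence.

Under either standard, a conjecture is responsible for its consequences. It is not enough to drop each false axiom eventually, since a falsehood might be entailed again and again by newer axioms that have not yet been refuted.

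## 3. The Formal Setting

Fix a finite vocabulary, and variables x₀, x₁, …. A *hypothesis language* L is any set of sentences in the vocabulary, listed as s₁, s₂, …. For claims about computable investigators, the list is assumed computable.[2]

A *presentation* of a countable structure M is an infinite sequence e that lists exactly the literals true in M under some assignment of the variables *onto* the domain.[3] Write eₙ for its first n entries. An *investigator* φ maps finite sequences of literals to recursive sets of L-sentences. It is *effective* if a program for deciding φ(σ) can be computed from σ. All the investigators constructed below output finite sets.

A conjecture T is *right about s in M* when T ⊨ s if and only if M ⊨ s. The four criteria of success are as follows.

- L is *AE solvable* if there is a φ such that, for every countable M, every presentation e of M and every s in L, all but finitely many φ(eₙ) are right about s in M.
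- L is *EA solvable* if there is a φ such that, for every such M and e, all but finitely many φ(eₙ) are right about every s in L.
- L is *effectively* AE or EA solvable if φ can be chosen effective.

We use Kelly's notation for classes of languages. Pₙ bounds the arity of the predicates other than identity by n, and Fₘ bounds the arity of the function symbols by m. The subscript 0 excludes such symbols. Constants are always permitted and do not count as function symbols. I₁ permits identity and I₀ excludes it. The labels Σ₁, Π₁, Σ₂ and Π₂ restrict L to prenex sentences with prefixes ∃\*, ∀\*, ∃\*∀\* and ∀\*∃\*, respectively. Without such a label, quantification is unrestricted.

For a class D, we write D ∈ [[AE]] if all its languages are AE solvable, and D ∈ [[AEe]] if all are effectively so. The notations [[EA]] and [[EAe]] are analogous.

> [2] Kelly's arguments for Propositions 1 and 2 presuppose finiteness. Proposition 1 fails without it, since there are then uncountably many theories and only countably many conjectures. Propositions 2 through 6 extend to computably given infinite vocabularies: in Lemma 2 use only the symbols of s, and in each finite search use only the symbols of the formulas under consideration.
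>
> [3] Kelly leaves "onto" implicit in his requirement that all particular facts be surveyed in the limit.

## 4. Theorems

**Theorem** (Kelly 1988). Under the conventions of Section 3, the following hold for all n and m.

*Positive Results*

- **Prop 1:** P₁F₀I₀ ∈ [[EAe]].
- **Prop 2:** P₁F₀I₁ ∈ [[AEe]].
- **Prop 3:** P₁F₁I₀ ∈ [[AE]].
- **Prop 4:** PₙF₀I₁Π₁ ∈ [[AEe]].
- **Prop 5:** PₙFₘI₁Σ₁ ∈ [[AEe]].
- **Prop 6:** PₙFₘI₁Π₁ ∈ [[AE]].

*Negative Results*

- **Prop 7:** P₂F₀I₀Π₁, P₂F₀I₀Σ₁ ∉ [[EA]].
- **Prop 8:** P₀F₀I₁Π₁, P₀F₀I₁Σ₁ ∉ [[EA]].
- **Prop 9:** P₁F₁I₀Π₁, P₁F₁I₀Σ₁ ∉ [[EA]].
- **Prop 10:** P₁F₂I₀Π₂, P₁F₂I₀Σ₂ ∉ [[AE]].
- **Prop 11:** P₂F₀I₀Π₂, P₂F₀I₀Σ₂ ∉ [[AE]].
- **Prop 12:** P₀F₁I₁Π₂, P₀F₁I₁Σ₂ ∉ [[AE]].

Kelly asked whether Propositions 6 and 3 hold effectively. The answers are given by two further results, neither of which is used in proving the theorem.

- **Prop 13:** P₀F₂I₁Π₁ ∉ [[AEe]].
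- **Prop 14:** P₁F₁I₀ ∈ [[AEe]].

### The Positive Results

Let σ be a sequence of n literals. A *model of σ* is a structure in which some assignment satisfies all of them. Say that σ *verifies* an existential sentence if some instance of its matrix, in variables among x₀, …, xₙ, follows truth-functionally from σ. This relation is decidable, and a verified sentence holds in every model of σ. Moreover:

> (∗) If e presents M, then each existential sentence true in M is verified by eₙ for all large n.

Indeed, the assignment is onto, so it satisfies some instance of the matrix. The finitely many literals that make this instance true all appear in e.

*Proof of Proposition 5.* As Kelly does, conjecture those of s₁, …, sₙ that σ verifies. Every conjecture is true in M and so entails no falsehood. By (∗), each truth in L is eventually always included. ∎

For the other cases, fix a computable list E₁, E₂, … of all existential sentences of the vocabulary, whether or not they belong to L. The *k-profile* of a structure is the string of truth values it gives to E₁, …, Eₖ, with 0 for false and 1 for true. A sentence is *finitely determined* if, for some k, its truth value depends only on the k-profile.

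> **The least model method.** On data σ of length n, choose a model of σ whose n-profile is lexicographically least. Conjecture those of s₁, …, sₙ that are true in it. If σ has no model, conjecture nothing.

This is Gold's identification by enumeration, applied to profiles. Similar preferences among models occur in prioritized circumscription (Lifschitz 1985) and in learning by belief revision (Martin and Osherson 1997, Baltag, Gierasimczuk and Smets 2019). Kelly's method for Proposition 6 also gives priority to earlier sentences.

**Lemma 1.** If every sentence of L is finitely determined, then the least model method solves L in the AE sense. If there are no function symbols, the method can be made effective.

*Proof.* Let e present M, and fix k. By (∗), for all large n, every model of eₙ satisfies those of E₁, …, Eₖ that are true in M. So no model of eₙ has a smaller k-profile than M. Since M is itself a model of eₙ, the chosen model has the same k-profile as M for all large n.

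Hence, for each s in L, the chosen model eventually always agrees with M on s. If s is true in M, it is eventually always conjectured. If s is false in M, the chosen model eventually always satisfies the conjecture and falsifies s, so the conjecture does not entail s.

Now suppose there are no function symbols. In any model of σ, the values of the constants, of x₀ and of the variables in σ form a substructure. This substructure is a model of σ and satisfies no additional existential sentence. So the least profile is attained by a model whose size is at most the number of these constants and variables. A finite search finds such a model, and s₁, …, sₙ can be evaluated in it. ∎

*Proof of Propositions 4 and 6.* A universal sentence is equivalent to the negation of some Eᵢ, so it is finitely determined. Apply Lemma 1. ∎

The next lemma is a classical fact about monadic logic (Löwenheim 1915, Behmann 1922). A back-and-forth argument (Ehrenfeucht 1961) handles both of the cases we need at once.

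**Lemma 2.** In P₁F₀I₁ and in P₁F₁I₀, every sentence is finitely determined. In P₁F₀I₀, one k serves for all sentences of the vocabulary.

*Proof.* Let the variables of s lie in a set of size q ≥ 1, and let each atom of s have at most d occurrences of function symbols. Let Δ be the finite set of atoms with at most d such occurrences and no variable other than x. The *color* of an element is the set of members of Δ it satisfies. In both classes of languages, each atom of s is either an equation between variables or a member of Δ with its variable renamed.

Put r = q if identity is present, and r = 1 otherwise. The statements

> "at least j elements have color C" (C ⊆ Δ, 1 ≤ j ≤ r)

are expressed by finitely many existential sentences. Choose k so that these occur among E₁, …, Eₖ, and let A and B have the same k-profile.

Say that assignments of the q variables in A and in B *match* if they give each variable the same color and, when identity is present, satisfy the same equations between variables. Matching assignments exist: on each side, send all variables to a single element of some common color. Matching assignments agree on the atoms of s.

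If one variable receives a new value on either side, the match can be restored by changing its value on the other side. Without identity, take any element of the same color. With identity, if the new value is shared with another variable, copy that coincidence. Otherwise take an element of the same color not used by the other variables. One exists because those variables use equally many elements of that color on both sides, fewer than q, and the counts of that color in A and B agree up to q.

By induction, matching assignments agree on every subformula of s. So A and B agree on s. In P₁F₀I₀ we may always take d = 0 and r = 1, so k does not depend on s. ∎

*Proof of Propositions 1, 2 and 3.* Propositions 2 and 3 follow from Lemmas 1 and 2, as does effective AE solvability for P₁F₀I₀. In that class, a sentence is fixed up to equivalence by the k-profiles of its models, for one fixed k. So L contains only finitely many inequivalent sentences. The latest of their deadlines serves for all of L, which proves Proposition 1. ∎

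### The Negative Results

The following is Gold's limit argument, which Kelly uses for his EA results. Stated for an arbitrary set of questions, it covers the AE results as well.

**Lemma 3.** Let N be a structure on {0, 1, 2, …} in which every initial segment {0, …, k} forms a substructure Nₖ. Let S be a set of sentences such that each Nₖ disagrees with N on some member of S. Then for every investigator φ, effective or not, there is a presentation of N or of some Nₖ on which infinitely many conjectures are wrong about some member of S.

*Proof.* Say that a conjecture *fits* a structure if it is right about every member of S in that structure. No conjecture fits both N and some Nₖ.

List all atoms as α₀, α₁, …, so that αₙ has no variables beyond xₙ. This can be arranged by repeating an atom in x₀ whenever the next atom must wait. Given an assignment g in N, let e list αₙ or ¬αₙ, for n = 0, 1, …, whichever g satisfies. Then eₙ depends only on g(x₀), …, g(xₙ₋₁). We may therefore define g by recursion, with g(x₀) = 0 and, for n ≥ 1,

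> g(xₙ) = g(xₙ₋₁) if φ(eₙ) fits N,
>
> g(xₙ) = g(xₙ₋₁) + 1 otherwise.

If g increases infinitely often, it is onto N. Then e presents N, and infinitely many conjectures fail to fit N.

Otherwise g is onto some Nₖ. Literals have the same truth values in a substructure, so e presents Nₖ. All but finitely many conjectures fit N, and so fail to fit Nₖ. ∎

*Proof of Propositions 7 through 12.* On the natural numbers, let < be the usual order and let Z hold only of 0. Put p(x) = max(x − 1, 0) and h(x, y) = max(y − x, 0). Every initial segment is closed under p and h. In each row below, give N just the vocabulary shown. The sentence is then true in Nₖ and false in N.

| Prop | Vocabulary | Sentence |
|---|---|---|
| 7 | < | ∀x₀…∀xₖ₊₁ ¬(x₀ < x₁ ∧ … ∧ xₖ < xₖ₊₁) |
| 8 | = | ∀x₀…∀xₖ₊₁ (the disjunction of xᵢ = xⱼ over i < j ≤ k + 1) |
| 9 | Z, p | ∀x Z(pᵏ(x)) |
| 10 | Z, h | ∃x∀y Z(h(x, y)) |
| 11 | < | ∃x∀y ¬(x < y) |
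| 12 | p, = | ∃x∀y (p(y) = x → y = x) |

The first three sentences say that there are at most k + 1 numbers. The last three say that there is a greatest number, with witness x = k in Nₖ.

In rows 7 through 9, let L be the set of all Π₁ sentences. Lemma 3 with S = L shows that L is not EA solvable.

In rows 10 through 12, let L be the set of all Σ₂ sentences. The displayed sentence does not depend on k, so we can take it as the only member of S. Lemma 3 then shows that L is not AE solvable.

Negating the sentences gives the Σ₁ and Π₂ cases. ∎

These failures persist in richer vocabularies. Let extra predicates be empty, let extra constants and functions take the value 0, and let a symbol with surplus argument places ignore them. Each Nₖ remains a substructure.

This completes the proof of the theorem.

### The Two Open Questions

The first answer uses the completeness theorem and the theorem of Matiyasevich (1970): no algorithm decides, given polynomials u and v with natural coefficients, whether u = v has a solution in the natural numbers.

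*Proof of Proposition 13.* Let Ω be the natural numbers with 0, successor ′, + and ·, and let L consist of all universal sentences in this vocabulary with identity.[4] Let θ be the universal closure of the conjunction of

> x′ ≠ 0,  x′ = y′ → x = y,
>
> x + 0 = x,  x + y′ = (x + y)′,
>
> x · 0 = 0,  x · y′ = x · y + x.

In every model of θ, the values of the numerals form a substructure isomorphic to Ω. So any universal sentence true in some model of θ is true in Ω.

Suppose an effective φ solves L in the AE sense, and let e be a computable presentation of Ω. From some n₀ on, φ(eₙ) entails θ and does not entail ∀x(x ≠ x). Each such conjecture has a model satisfying θ, so all its universal consequences are true in Ω. Conversely, every universal truth of Ω follows from some φ(eₙ) with n ≥ n₀.

Searching for proofs from these conjectures therefore enumerates exactly the universal truths of Ω. In particular, it enumerates the unsolvable equations u = v. The solvable ones are enumerable too, so solvability is decidable, contrary to Matiyasevich's theorem. ∎

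> [4] The constant 0 can be avoided by using a unary function z and adding z(x) = z(y) to θ.

The second answer rests on the finite model property of P₁F₁I₀, which is due to Löb and Gurevich (see Börger, Grädel and Gurevich 1997). We include the short argument.

*Proof of Proposition 14.* By Lemmas 1 and 2, it suffices to bound computably the size of a least model of σ. Form Δ and the colors as in Lemma 2, with d large enough for all atoms of σ and of E₁, …, Eₙ.

Given a model A of σ, choose a representative of each realized color, and write a° for the representative of the color of a. Let B consist of the representatives. Predicates are inherited from A. To evaluate a constant or function in B, evaluate it in A and take the representative of the result.

We claim that B ⊨ α(a°) if and only if A ⊨ α(a), for all α in Δ and a in A. The proof is by induction on the number of occurrences of function symbols and constants in α. If there are none, the claim holds because a and a° have the same color. Otherwise write α as β(t), where t is a constant or the innermost term f(x), and β(x) is in Δ. Let b be the value of t in A at a°. Then

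> B ⊨ α(a°) ⇔ B ⊨ β(b°) ⇔ A ⊨ β(b) ⇔ A ⊨ α(a°) ⇔ A ⊨ α(a).

The map a ↦ a° is onto B, and identity is absent. So it preserves the truth value of every formula built from these atoms, with variables renamed. Thus B is a model of σ with the same n-profile as A. Since B has at most 2^|Δ| elements, a finite search finds a least model. ∎

## 5. Conclusion

Kelly's classification follows from three facts. Least models of the data converge to the truth on each finitely determined sentence. Sentences in the two monadic classes are finitely determined. And no investigator can reliably distinguish an infinite structure on the natural numbers from its initial substructures. The last fact defeats EA convergence when each segment is distinguished from the whole by some sentence of the language, and it defeats AE convergence when one sentence distinguishes them all.

The least model method is effective whenever the size of a least model has a computable bound. Such a bound exists for unary predicates and functions without identity, while for the universal theory of arithmetic no effective method succeeds. I have not determined exactly which vocabularies with function symbols admit effective discovery of universal theories, and nothing here bears on efficiency or on noisy data.

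## References

Baltag, A., Gierasimczuk, N. and Smets, S. (2019). Truth-Tracking by Belief Revision. *Studia Logica*, Volume 107.

Behmann, H. (1922). Beiträge zur Algebra der Logik, insbesondere zum Entscheidungsproblem. *Mathematische Annalen*, Volume 86.

Börger, E., Grädel, E. and Gurevich, Y. (1997). *The Classical Decision Problem*. Berlin: Springer-Verlag.

Ehrenfeucht, A. (1961). An Application of Games to the Completeness Problem for Formalized Theories. *Fundamenta Mathematicae*, Volume 49.

Gold, E. M. (1967). Language Identification in the Limit. *Information and Control*, Volume 10.

Kelly, K. (1988). *Theory Discovery and the Hypothesis Language*. Report CMU-PHIL-7, Carnegie Mellon University.

Kelly, K. (1989). Induction from the General to the More General. In *Proceedings of the Second Annual Workshop on Computational Learning Theory*.

Kelly, K. (1996). *The Logic of Reliable Inquiry*. New York: Oxford University Press.

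Kelly, K. and Glymour, C. (1989). Convergence to the Truth and Nothing but the Truth. *Philosophy of Science*, Volume 56.

Kelly, K. and Glymour, C. (1990). Theory Discovery from Data with Mixed Quantifiers. *Journal of Philosophical Logic*, Volume 19.

Lauth, B. (1993). Inductive Inference in the Limit for First-Order Sentences. *Studia Logica*, Volume 52.

Lifschitz, V. (1985). Computing Circumscription. In *Proceedings of the Ninth International Joint Conference on Artificial Intelligence*.

Löwenheim, L. (1915). Über Möglichkeiten im Relativkalkül. *Mathematische Annalen*, Volume 76.

Martin, E. and Osherson, D. (1997). Scientific Discovery Based on Belief Revision. *Journal of Symbolic Logic*, Volume 62.

Matiyasevich, Y. (1970). Enumerable Sets Are Diophantine. *Soviet Mathematics Doklady*, Volume 11.

Osherson, D., Stob, M. and Weinstein, S. (1991). A Universal Inductive Inference Machine. *Journal of Symbolic Logic*, Volume 56.

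Osherson, D. and Weinstein, S. (1986). Identification in the Limit of First Order Structures. *Journal of Philosophical Logic*, Volume 15.
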